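# Hidden Hypergraphs, Noisy Hypercliques, and a Critical Density for Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hillar, Chan, Taubman, and Rolnick constructed Hopfield networks that reconstruct almost every $d$-uniform hypergraph from a corrupted list of its $(d+1)$-hypercliques. We ask how sparse the hidden hypergraph can be. For $v$ vertices, hyperedge density $q$, and bit-flip probability $p$, the answer is governed by $\lambda=vq^{2d}(1-2p)^2/(p(1-p))$. When $\lambda\gg\log v$, one update of a Hopfield network suffices, with the optimal robustness index $1/2$ for every $d$. Above $\lambda=1/(de)$, an almost linear-time algorithm recovers the hypergraph exactly. Below this value, no polynomial of degree $q^{-2(d-1)+\epsilon}$ estimates a hyperedge appreciably better than a constant does. Near the threshold, an algorithm with running time $\exp(q^{-2(d-1)-o(1)})$ matches this exponent. Exhaustive search succeeds down to the much smaller density $q\asymp(\log v/v)^{1/d}$, where we determine the sharp constant for approximate recovery.

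**Keywords:** Hopfield networks; hidden hypergraph; error-correcting codes; computational threshold; low-degree polynomials

## 1. Introduction

Hopfield networks [1] correct errors by moving a corrupted binary pattern to a fixed point of threshold dynamics. Very large sets of patterns can be protected in this way if they share combinatorial structure, such as the cliques of [2] or the expander codes of [3]. Hillar, Chan, Taubman, and Rolnick [4] introduced a particularly simple family: a $d$-uniform hypergraph is encoded by recording which $(d+1)$-sets are hypercliques. For $d=2$, a graph is encoded by its triangles. Their network decodes almost every hypergraph at noise levels below $1/(2^d(d+1)-2d)$.

In that result, "almost every" refers to density $1/2$. As the hypergraph becomes sparser, its hypercliques are vastly outnumbered by the false ones that noise creates. *How sparse can a hypergraph be and still be recovered from its noisy hypercliques?* We locate a sharp threshold for efficient decoding, with hardness understood in the sense of low-degree polynomials (Theorem 2). A Hopfield network comes within logarithmic factors of it (Theorem 1), while the information-theoretic limit lies polynomially lower (Theorem 3).

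The closest earlier results concern a hidden set of *vertices*. Deshpande and Montanari [5] find hidden cliques of size $(1+\epsilon)\sqrt{v/e}$, and Hajek, Wu, and Xu [6] treat hidden submatrices. Building on [7], Sohn and Wein [8] proved sharp low-degree thresholds for planted submatrices and dense subgraphs. Fu and Sohn [9] did so for planted dense subhypergraphs. Our unknowns are instead the $\binom vd$ possible hyperedges. Fixing $d-1$ vertices exposes an instance of planted dense subgraph, whose threshold in [8] is $\lambda=1/e$. We show that using all of these overlapping instances together lowers the threshold by a factor of exactly $d$.

Several of our tools are borrowed. Tree statistics and the dual certificate for polynomials follow [8]. Discarding rare dense configurations in low-degree arguments appears, for example, in [10]. Color coding is due to [11] and was used for inference in [12]. Withholding vertices during cleanup appears in [6], the subexponential search is modeled on [13,14], and Theorem 3 parallels [15]. The main ingredients specific to hypercliques are Lemmas 2, 4, and 6.

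Section 2 gives context, and Section 3 defines the model. The results are stated in Section 4 and proved in Section 5. Sections 6 and 7 discuss what remains open and conclude.

## 2. Applications

### 2.1. Error-Correcting Codes

Each density $q$ defines a nonlinear code. The attractor dynamics of [4] is one of many possible decoders, so it is natural to ask how much is lost by using it. Our results show that, after adding global inhibition, a single update already attains the density exponent $1/(2d)$ at which low-degree methods stop working.

### 2.2. Computational Graph Theory

Recent work reconstructs a hypergraph from its projection to a graph, with or without noise [16,17]. Our problem goes in the opposite direction, since the higher-order relations are observed and the lower-order ones are hidden. It also differs from the hidden clique problem, which can be solved in quasipolynomial time. Here, the lower bound persists to polynomial degree immediately below the threshold.

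## 3. Background

Fix $d\ge2$, $p\in(0,1/2)$, and $\epsilon\in(0,1)$, and let $v\to\infty$. Positive constants $c,C$ may depend on $d,p,\epsilon$. Logarithms are natural, and *with high probability* means with probability $1-o(1)$. We abbreviate $A\cup\{u\}$ and $A\setminus\{u\}$ by $A+u$ and $A-u$.

### 3.1. Hyperclique Codes

Let $V$ be a set of $v$ vertices. A *face* is a $d$-subset of $V$, and a *node* is a $(d+1)$-subset. There are $n=\binom v{d+1}$ nodes. A hypergraph $H$ is a set of faces. Its set of *hypercliques* $K(H)$ consists of the nodes with all $d+1$ faces in $H$, and $x(H)\in\{0,1\}^n$ is the indicator of $K(H)$.

The hidden hypergraph $G$ contains each face independently with probability $q=q(v)\in[1/v,1/2]$. Write $g_a$ for the indicator of $a\in G$, and put $x=x(G)$. The decoder knows $p$ and $q$. It observes the *$p$-corruption* $y$ of $x$, in which every bit is flipped independently with probability $p$. Set

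$$\chi=\frac{1-2p}{\sqrt{p(1-p)}},\qquad \lambda=\chi^2vq^{2d},\qquad \mu=(v-d)q^d,\qquad m=q\binom vd .$$

Thus, $\mathbb E|G|=m$, a hyperedge lies in $\mu$ hypercliques on average, and $\mathbb E|K(G)|=nq^{d+1}=m\mu/(d+1)$.

Given $G$, the bounded variables $z_S=(y_S-p)/\sqrt{p(1-p)}$ are independent and satisfy

$$\mathbb E[z_S\mid G]=\chi x_S,\qquad \mathbb E[z_S^2\mid G]=1+\chi^2x_S. \tag{1}$$

For a family $\alpha$ of nodes, let $\partial\alpha$ be the set of their faces, and write $z^\alpha=\prod_{S\in\alpha}z_S$ and $x^\alpha=\prod_{S\in\alpha}x_S$.

An estimator $\hat G$ achieves *exact recovery* if $\hat G=G$ with high probability. It achieves *approximate recovery* if $|\hat G\triangle G|/m\to0$ in probability.

### 3.2. Hopfield Networks

A Hopfield network consists of a symmetric matrix $W$ with zero diagonal and a threshold vector $\theta$. A *synchronous update* of $y$ sets node $S$ to $1$ exactly when $h_S(y)=(Wy)_S-\theta_S$ is positive. Networks store sets $X_n$ of fixed points with *robustness index $1/2$* if, for every $p<1/2$, they recover each $x\in X_n$ from its $p$-corruption with probability tending uniformly to one. This is optimal, because a $1/2$-corruption is independent of the original.

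### 3.3. Low-Degree Polynomials

Following [7,8], we measure the difficulty of estimating $g_a$ by the polynomial degree it requires. Degree $D$ is commonly used as a proxy for running time $\exp(D\log^{O(1)}v)$. This correspondence is a heuristic, and general forms of it have counterexamples [18]. Our lower bound is an unconditional theorem about polynomials. For arbitrary algorithms, it is only evidence of hardness.

### 3.4. Inequalities

Besides Chernoff's bounds, we use Hoeffding's inequality [19]: a sum of independent variables with ranges of lengths $r_i$ deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum r_i^2)$.

The Loomis–Whitney inequality [20] states that $|Y|^s\le\prod_{i=1}^{s+1}|Y_i|$ for $Y\subseteq V^{s+1}$, where $Y_i$ is the projection omitting coordinate $i$. Applying it to ordered hypercliques shows that an $s$-uniform hypergraph $H$ satisfies

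$$\#\{\text{complete }(s+1)\text{-sets of }H\}\le |H|^{1+1/s}. \tag{2}$$

## 4. Results

### 4.1. Robust Storage

**Theorem 1.** *If $vq^{2d}/\log v\to\infty$, there are Hopfield networks on $n$ nodes that store sets $X_n$ with robustness index $1/2$, where $x(G)\in X_n$ with high probability. Recovery takes one synchronous update.*

At $q=1/2$, this raises the index in [4] (Theorem 2A) from $1/(2^d(d+1)-2d)$ to $1/2$.

### 4.2. Critical Density

The following is our main result.

**Theorem 2.** *(A) If $\lambda\ge(1+\epsilon)/(de)$, exact recovery is possible with $n^{1+o(1)}$ arithmetic operations.*

*(B) If $\lambda\le(1-\epsilon)/(de)$, then for every face $a$ and every real polynomial $f(y)$ of degree at most $q^{-2(d-1)+\epsilon}$,*

$$\mathbb E[fg_a]^2\le\big(e^{1/d}+o(1)\big)\,q^2\,\mathbb E[f^2]. \tag{3}$$

*Consequently, $\mathbb E(f-g_a)^2\ge q-(e^{1/d}+o(1))q^2$.*

*(C) If $vq^{2d-1}\ge\log^3v$, exact recovery is possible in time $\exp\big(O(q^{-2(d-1)}\log^3v)\big)$.*

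For comparison with (B), the constant estimator $f=q$ has error $q-q^2$. When $\lambda$ is a constant below $1/(de)$, both (B) and (C) apply, and their common scale is $q^{-2(d-1)}\asymp v^{1-1/d}$.

### 4.3. Information-Theoretic Limit

Let $J=(1-2p)\log\frac{1-p}{p}$.

**Theorem 3.** *Suppose that $q\to0$.*

*(A) If $J\mu\ge(1+\epsilon)(d+1)\log(1/q)$, approximate recovery is possible.*

*(B) If $J\mu\le(1-\epsilon)(d+1)\log(1/q)$, approximate recovery is impossible.*

*(C) If $\mu\ge C\log v$ for a sufficiently large constant $C$, exact recovery is possible.*

**Table 1.** Recovering a graph from its noisy triangles ($d=2$).

| Density | Outcome |
|---|---|
| $vq^2\le c\log v$ | No decoder succeeds |
| $vq^2\ge C\log v$ and $2e\chi^2vq^4\le1-\epsilon$ | Exhaustive search succeeds; degree $q^{-2+\epsilon}$ fails |
| $2e\chi^2vq^4\ge1+\epsilon$ | Almost linear time suffices |
| $vq^4\gg\log v$ | One Hopfield update suffices |

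## 5. Proofs

### 5.1. Hopfield Decoding

**Proof of Theorem 1.** Put $\delta=(\log v/\mu)^{1/3}=o(1)$. Let $X_n$ consist of the patterns $x(H)$ such that $|H|=(1\pm\delta)m$ and every face of $H$ lies in $(1\pm\delta)\mu$ hypercliques. Since $\delta^2\mu\gg\log v$, Chernoff's bound gives $x(G)\in X_n$ with high probability.

Write $S\sim S'$ when two distinct nodes share a face. Each node has $\Delta=(d+1)(v-d-1)$ neighbors. For $S\ne S'$, set

$$W_{SS'}=\mathbf 1[S\sim S']-\omega,\qquad \omega=\frac{\Delta-(2d+1)\mu}{(n-1)(1-2q^{d+1})},$$

and let $\theta_S=\frac12\sum_{S'}W_{SS'}$. Note that $|\omega|=O(v/n)$.

Let $x=x(H)\in X_n$, and suppose that $j$ faces of $S$ lie in $H$. Then $\sum_{S'\sim S}x_{S'}=j\mu+o(\mu)$ and $\sum_{S'\ne S}x_{S'}=(1+o(1))(n-1)q^{d+1}$. Substitution gives

$$h_S(x)=\big(j-d-\tfrac12+o(1)\big)\mu .$$

This has the correct sign and magnitude at least $\mu/3$, so $x$ is a fixed point.

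For a $p$-corruption $y$ of $x$, the choice of $\theta$ gives $\mathbb Eh_S(y)=(1-2p)h_S(x)$. Since $\sum_{S'}W_{SS'}^2=O(v)$, Hoeffding's inequality bounds the probability of any error by $2n\exp(-c\mu^2/v)=o(1)$. The network does not depend on $p$. □

### 5.2. Decoding Algorithms

Both algorithms finish by testing a face against observations that have not yet been used.

**Lemma 1.** *Let $w$ be a vertex of a face $a$. Condition on $g_a$ and on all $g_b$ and $y_S$ with $w\notin b$ and $w\notin S$. Then the variables $z_{a+u}$, $u\notin a$, are independent, with means $\chi q^{d-1}g_ag_{a-w+u}$.*

**Proof.** Apart from $a$ and $a-w+u$, the node $a+u$ has $d-1$ faces. They contain $w$, so they are independent of the conditioning, and different vertices $u$ give different faces. Now apply (1). □

To obtain an initial estimate, we count trees. Start from a face $a$. Repeatedly choose a face $b$ already present and an unused vertex $u$, and add the node $b+u$ with its faces. We call $u$ the *apex* of this node, $b$ its *parent face*, and its other $d$ faces its *child faces*. The resulting set of nodes is a *tree at $a$*.

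The incidence graph of these nodes and faces is a tree in the usual sense. Hence the set of nodes and $a$ determine all apexes and parent relations. A tree is *planted* if exactly one node has parent face $a$. By Cayley's formula, there are $(dk)^{k-1}$ planted trees on a given set of $k$ apexes: choose a rooted tree on the apexes, and then one of $d$ child faces for each of its edges.

**Lemma 2.** *Let $\tau\ne\tau'$ be planted trees at $a$ with $k$ nodes each and exactly $k-j\ge1$ common apexes. Then $\partial(\tau\triangle\tau')$ contains at least $2dj+1$ faces other than $a$.*

**Proof.** Call an apex *private* if it occurs in only one tree. The $2j$ nodes with private apexes lie in $\tau\triangle\tau'$, and their child faces form a set $\Pi$ of size $2dj$. Suppose that $\partial(\tau\triangle\tau')\subseteq\Pi\cup\{a\}$, and take $S\in\tau\setminus\tau'$.

No face of $S$ contains a private apex of $\tau'$. Each face of $S$ is therefore either $a$ or a child face of a node of $\tau$ with a private apex. It follows that $S$ has a private apex, and so does its parent node, if it has one. Every child node of $S$ contains the apex of $S$.

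Thus the nonempty set $\tau\setminus\tau'$ is closed under taking parents and children. Since $\tau$ is planted, this set is all of $\tau$. Every apex of $\tau$ is then private, a contradiction. □

**Lemma 3.** *If $\lambda\ge(1+\epsilon)/(de)$, then $n^{1+o(1)}$ operations suffice to compute estimates $\hat g_a$ for all faces such that*

$$\Pr[\hat g_a\ne g_a\mid g_a]\le\eta:=\exp(-c\sqrt{\log v}).$$

**Proof.** Let $k=\lceil\sqrt{\log v}\rceil$, so that $k^{O(k)}=v^{o(1)}$. Color $V$ as evenly as possible with $k^2$ colors. Let $\mathcal T_a$ be the set of planted trees at $a$ whose $k$ apexes have distinct colors, none occurring in $a$. The number of admissible ordered tuples of apexes is at least

$$\prod_{i=0}^{k-1}\Big((k^2-d-i)\lfloor v/k^2\rfloor\Big)\ge v^k/3.$$

By Stirling's formula,

$$N_a:=|\mathcal T_a|\ge\frac{v^k(dk)^{k-1}}{3\,k!}\ge\frac{(dev)^k}{k^2}. \tag{4}$$

Define $T_a=\sum_{\tau\in\mathcal T_a}z^\tau$ and $M_a=N_a(\chi q^d)^k$. A tree has $dk$ faces besides $a$, so $\mathbb E[T_a\mid g_a]=g_aM_a$.

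Given $g_a$, the terms of two trees with no common apex are independent. For the other pairs, we bound the covariance by the expectation of the product, since the means are nonnegative. If $\tau\ne\tau'$ share exactly $k-j\ge1$ apexes, then (1) and Lemma 2 give

$$\mathbb E[z^\tau z^{\tau'}\mid g_a]\le C^kq^{2dj+1}.$$

For each $\tau$, there are at most $2^kv^j(dk)^{k-1}=v^{j+o(1)}$ such $\tau'$. A diagonal term is at most $1+kC^kq$, again by (1). Summing over $0\le j<k$ yields

$$\operatorname{Var}(T_a\mid g_a)\le N_a\big(1+v^{o(1)}q\max(1,\lambda)^{k-1}\big).$$

By (4), $M_a^2\ge N_a(de\lambda)^k/k^2$. Also, $de\lambda\ge\max(1+\epsilon,\lambda)$. Hence

$$\frac{\operatorname{Var}(T_a\mid g_a)}{M_a^2}\le k^2(1+\epsilon)^{-k}+v^{o(1)}\frac q\lambda . \tag{5}$$

Since $q/\lambda=O(v^{-1/(2d)})$, Chebyshev's inequality proves the error bound for $\hat g_a=\mathbf 1[T_a>M_a/2]$.

It remains to compute $T_a$. Let $I$ be a set of at most $k$ colors that do not occur in a face $b$. Let $\bar P(b,I)$ be the sum of $z^\tau$ over trees at $b$ whose apexes have exactly the colors in $I$, each once. Let $P(b,I)$ be the same sum over planted trees. Then $\bar P(b,\emptyset)=1$, and

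$$\bar P(b,I)=\sum_{\pi}\prod_{I'\in\pi}P(b,I'),\qquad P(b,I)=\sum_{u:\,\operatorname{col}(u)\in I}z_{b+u}\sum_{(I_w)}\prod_{w\in b}\bar P(b-w+u,I_w).$$

Here $\pi$ ranges over partitions of $I$, and $(I_w)_{w\in b}$ over decompositions of $I-\operatorname{col}(u)$ into disjoint, possibly empty sets. These recursions take $k^{O(k)}v^{d+1}$ operations in total, and $T_a=\sum_{|I|=k}P(a,I)$. Setting $z\equiv1$ computes $N_a$. □

**Proof of Theorem 2(A).** Choose a constant $L$ with $(1-d/L)(1+\epsilon)>1+\epsilon/2$, and split $V$ evenly into $L$ blocks. Every face lies in a union $B$ of $d$ blocks. There are constantly many such unions, so it suffices to recover all faces inside one $B$ with high probability.

Put $U=V\setminus B$ and $t=|U|$. Apply Lemma 3 to the problem induced on $U$. We then estimate the faces $a$ meeting $B$ in increasing order of $|a\cap B|$. Let $w$ be the first vertex of $a\cap B$, and define

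$$\Gamma_a=\{u\in U\setminus a:\hat g_{a-w+u}=1\},\qquad \Lambda_a=\{u\in U\setminus a:g_{a-w+u}=1\}.$$

Set $\hat g_a=1$ exactly when $\sum_{u\in\Gamma_a}z_{a+u}>\chi tq^d/4$. This takes $O(n)$ further operations. By induction, $\hat g_a$ uses only nodes inside $U\cup a$, and $\Gamma_a$ uses no node containing $w$.

Call $a$ *ready* if $|\Gamma_a\cap\Lambda_a|\ge tq/2$ and $|\Gamma_a|\le2tq+t/\log^2v$. By Lemma 1 and Hoeffding's inequality,

$$\Pr[a\text{ is ready and }\hat g_a\ne g_a]\le2\exp\left(-\frac{c\,t^2q^{2d}}{2tq+t/\log^2v}\right)\le\exp(-c'\log^2v).$$

The last step uses $q\ge cv^{-1/(2d)}$. Thus, with high probability, all ready faces are estimated correctly.

Call a $(d-1)$-set $A\subseteq U$ *bad* if the faces $A+u\subseteq U$ include more than $t/\log^2v$ false positives or more than $tq/4$ false negatives. Call a smaller set $A\subseteq U$ bad if $A+u$ is bad for more than $t/\log^2v$ vertices $u\in U\setminus A$. Repeated use of Markov's inequality shows that $\emptyset$ is bad with probability at most $5\eta\log^{2d}v=o(1)$.

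By Chernoff's bound, the following also hold with high probability:

1. Every $a$ meeting $B$ has $3tq/4\le|\Lambda_a|\le2tq$.
2. If $|a\cap B|\ge2$ and $A=a\cap U$ is not bad, then $A+u$ is bad for at most $tq/4$ vertices $u\in\Lambda_a$.

For the second statement, badness depends only on variables inside $U$, while the faces $a-w+u$ meet $B$. The count is therefore conditionally binomial with mean at most $tq/\log^2v$.

On these events, we claim that a face $a$ meeting $B$ is ready whenever $A=a\cap U$ is not bad. By statement 1, it suffices to show that

$$|\Gamma_a\setminus\Lambda_a|\le t/\log^2v\qquad\text{and}\qquad|\Lambda_a\setminus\Gamma_a|\le tq/4.$$

For $|a\cap B|=1$, this is the definition of not being bad. Otherwise, induction shows that $\hat g_{a-w+u}$ is correct unless $A+u$ is bad. The two bounds then follow from the definition and statement 2. Taking $A=\emptyset$ finishes the proof. □

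**Proof of Theorem 2(C).** Let $r=\lceil q^{-2(d-1)}\log^2v\rceil$, which is $o(vq)$. Fix a face $a$ and $w\in a$. Put $A=a-w$ and $\Lambda=\{u\notin a:g_{A+u}=1\}$. Except with probability $e^{-cvq}$, we have $|\Lambda|\ge r$.

Given $\Lambda$, the variables $z_{A+u+u'}$ with $u,u'\notin a$ are independent, because their undetermined faces contain both $u$ and $u'$. Their means are $\chi q^{d-1}\mathbf 1[u,u'\in\Lambda]$. By exhaustive search, find an $r$-set $\Gamma\subseteq V\setminus a$ maximizing $\sum_{\{u,u'\}\subseteq\Gamma}z_{A+u+u'}$.

Except with probability $2v^r\exp(-cr\log^2v)$, all these sums are within $\frac14\chi q^{d-1}\binom r2$ of their means. Comparison with an $r$-subset of $\Lambda$ then gives $\binom{|\Gamma\cap\Lambda|}2\ge\frac12\binom r2$, so $|\Gamma\cap\Lambda|\ge r/2$.

The search uses no node containing $w$. By Lemma 1, comparing $\sum_{u\in\Gamma}z_{a+u}$ with $\chi q^{d-1}r/4$ determines $g_a$ with error probability at most $\exp(-c\log^2v)$. A union bound over $a$ gives exact recovery in time $v^{r+O(1)}$. □

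### 5.3. Low-Degree Barrier

Throughout this section, assume $\lambda\le(1-\epsilon)/(de)$, so that $q=O(v^{-1/(2d)})$. Put

$$D=\lfloor q^{-2(d-1)+\epsilon}\rfloor,\qquad R=dD+1.$$

Call a hypergraph *thin* if each of its subhypergraphs $H$ with $|H|\le R$ satisfies $|K(H)|\le\kappa|H|$. The even constant $\kappa$ is chosen in the next lemma.

**Lemma 4.** *For $\kappa$ sufficiently large, $G$ is thin with probability at least $1-v^{-3}$.*

**Proof.** If $G$ is not thin, take a minimal violating $H\subseteq G$. Every face of $H$ lies in more than $\kappa$ hypercliques of $H$.

For each $(d-1)$-set $A$ contained in a face of $H$, form a graph on $\{u:A+u\in H\}$ by joining $u$ and $u'$ when $A+u+u'\in K(H)$. This graph has minimum degree greater than $\kappa$. Let $r$ be the smallest order of any of these graphs.

Replacing the vertices of an ordered face one at a time produces at least $r^d$ ordered faces of $H$. Hence $r^d\le d!R$. Since $d\ge2$, we obtain $erq^{d-1}\le Cq^{\epsilon/d}\le v^{-c}$, with $c$ independent of $\kappa$.

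The graph of order $r$ has at least $\kappa r/2$ edges. Each edge $uu'$ requires the $d-1$ faces of $A+u+u'$ that contain both $u$ and $u'$, and different edges require different faces. A union bound over $A$, the vertices, and $\kappa r/2$ of the edges bounds the failure probability by

$$\sum_{1\le r\le(d!R)^{1/d}}v^{d-1+r}\,(erq^{d-1})^{\kappa r/2}\le\sum_{r\ge1}v^{d-1+r-c\kappa r/2}.$$

This is at most $v^{-3}$ for large $\kappa$. □

Fix the face $a$. Call a family $\alpha$ of nodes *rooted* if each of its nodes is connected to $a$ in the incidence graph of $\alpha$ and its faces. The empty family is rooted. Define

$$F(\alpha)=\partial\alpha\cup\{a\},\qquad \bar q=\frac{q^2}{1-q},\qquad \operatorname{wt}(\alpha)=\chi^{2|\alpha|}\bar q^{\,|F(\alpha)|-1}.$$

Let $\mathcal A$ be the set of rooted families $\alpha$ with $|\alpha|\le D$ and $F(\alpha)$ thin. The next lemma is the certificate of [8], adapted to faces and restricted to thin hypergraphs.

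**Lemma 5.** *Every polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb E\big[fg_a\mathbf 1[G\text{ thin}]\big]^2\le\mathbb E[f^2]\cdot\bar q\sum_{\alpha\in\mathcal A}\operatorname{wt}(\alpha).$$

**Proof.** For rooted $\alpha$ with $|\alpha|\le D$, set

$$\psi_\alpha=\chi^{|\alpha|}z^\alpha\,\mathbf 1[G\cup F(\alpha)\text{ thin}]\prod_{b\in F(\alpha)}\frac{q(1-g_b)}{1-q},$$

and let $\psi=\sum_\alpha\psi_\alpha$. The product vanishes unless $G\cap F(\alpha)=\emptyset$. For such $G$, every node $S$ with a face in $F(\alpha)$ has $\mathbb E[z_S\mid G]=0$ and $\mathbb E[z_S^2\mid G]=1$.

It follows that the $\psi_\alpha$ are orthogonal and that $\mathbb E\psi_\alpha^2\le\bar q\operatorname{wt}(\alpha)$. Thinness passes to subhypergraphs, so $\psi_\alpha=0$ unless $\alpha\in\mathcal A$. Thus $\mathbb E\psi^2\le\bar q\sum_{\mathcal A}\operatorname{wt}(\alpha)$.

Now let $\beta$ be any family of at most $D$ nodes. By the same observation, $\mathbb E[z^\beta\psi_\alpha]=0$ unless $\alpha\subseteq\beta$ and no node of $\beta\setminus\alpha$ has a face in $F(\alpha)$. Exactly one rooted $\alpha$ meets these conditions, namely the component of $a$ in $\beta$. For this $\alpha$, writing $F=F(\alpha)$,

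$$\mathbb E[z^\beta\psi]=\chi^{|\beta|}q^{|F|}\,\mathbb E\big[x^{\beta\setminus\alpha}\mathbf 1[G\cup F\text{ thin}]\big]=\mathbb E\big[z^\beta g_a\mathbf 1[G\text{ thin}]\big].$$

Both equalities use that the expression inside the middle expectation does not depend on $G\cap F$. The second also uses $g_ax^\alpha=\mathbf 1[F\subseteq G]$.

Since $y$ is binary, these monomials $z^\beta$ span the polynomials of degree at most $D$. The Cauchy–Schwarz inequality applied to $\mathbb E[f\psi]$ gives the claim. □

**Lemma 6.** $\sum_{\alpha\in\mathcal A}\operatorname{wt}(\alpha)\le e^{1/d}+o(1)$.

**Proof.** We compare the weights with a probability distribution $Q$ on rooted families, generated as follows. Start with $F=\{a\}$. While some unexamined node has a face in $F$, examine the first such node in a fixed order. Accept it with the probability in Table 2, and if it is accepted, add its faces to $F$. Here $V(F)$ is the set of vertices covered by $F$, and $C_0$ is a constant chosen below.

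**Table 2.** Acceptance probabilities.

| Kind | Condition when $S$ is examined | Probability |
|---|---|---|
| Outer | $S\not\subseteq V(F)$ | $1/(dv)$ |
| Inner | $S\subseteq V(F)$, with $j\in\{1,\dots,d\}$ faces outside $F$ | $(C_0\bar q)^j$ |
| Closed | All faces of $S$ lie in $F$ | $\chi^2/(1+\chi^2)$ |

Each rooted family is the accepted set of exactly one run. Fix $\alpha\in\mathcal A$ and its run, and from now on let $F=F(\alpha)$. Suppose that $k$ outer nodes are accepted, and that the accepted inner nodes add $\ell$ faces in total. Call these $\ell$ faces *extra*. An accepted outer node adds one vertex and $d$ faces, so

$$|F|=1+dk+\ell\le R.$$

*Closed nodes.* We claim that at most $C_1\ell$ closed nodes are examined, where $C_1$ depends only on $d$ and $\kappa$. Each $u\in V(F)\setminus a$ entered with an outer node $S_u$. Let $Y$ be the set of vertices of the extra faces, and put $Y'=Y\cup\bigcup_{u\in Y\setminus a}S_u$. Then $|Y'|\le d(d+1)\ell$.

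A face of $F$ that is neither $a$ nor extra was added by $S_u$, where $u$ is its last vertex to enter. Let $S$ be a closed node, and let $u$ be the last vertex of $S$ to enter. Each of the $d$ faces of $S$ containing $u$ is either extra or contained in $S_u$. These faces cover $S$ because $d\ge2$. Since $S\ne S_u$, at least one is extra. Therefore $u\in Y$ and $S\subseteq Y'$.

In particular, there are no closed nodes if $\ell=0$. Otherwise, $F$ has at most $1+d|Y'|+\ell=O(\ell)$ faces inside $Y'$, and thinness proves the claim.

*Rejected inner nodes.* At most $|F||V(F)|\le d|F|^2$ inner nodes are examined with $j=d$. Consider one examined with $j<d$. Its $d+1-j$ present faces intersect in a $j$-set $A$. Moreover, $S\setminus A$ is complete in the $(d-j)$-uniform hypergraph $F_A=\{b\setminus A:A\subseteq b\in F\}$. By (2), the number of these nodes is at most

$$\sum_A|F_A|^{1+1/(d-j)}\le2^d|F|\,R^{1/(d-j)}.$$

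The acceptance probabilities of all examined inner nodes therefore sum to at most

$$O(|F|)\Big(Rq^{2d}+\sum_{j=1}^{d-1}\big(Rq^{2j(d-j)}\big)^{1/(d-j)}\Big)=o(|F|),$$

because $j(d-j)\ge d-1$ and $Rq^{2(d-1)}=O(q^\epsilon)$. Their rejections contribute a factor $e^{-o(|F|)}$ to $Q(\alpha)$.

*Rejected outer nodes.* There are at most $v|F|$ of these, so they contribute a factor at least $e^{-(1/d+o(1))|F|}$.

We now compute $\operatorname{wt}(\alpha)/Q(\alpha)$. An accepted outer node contributes $dv\chi^2\bar q^{\,d}=(1+o(1))d\lambda$. An accepted inner node contributes $\chi^2/C_0^j$. A closed node contributes $1+\chi^2$, whether or not it is accepted. Including the rejections and substituting $|F|=1+dk+\ell$, we obtain, uniformly over $\mathcal A$,

$$\frac{\operatorname{wt}(\alpha)}{Q(\alpha)}\le e^{1/d+o(1)}\Big((1+o(1))\,de\lambda\Big)^k\left(\frac{e^{1/d+o(1)}(1+\chi^2)^{C_1+1}}{C_0}\right)^{\ell}.$$

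Take $C_0=2(1+\chi^2)^{C_1+1}$. Both bases are then less than one for large $v$. The lemma follows from $\sum_\alpha Q(\alpha)=1$. □

**Proof of Theorem 2(B).** By Lemma 4 and Cauchy–Schwarz, hypergraphs that are not thin contribute at most $v^{-3/2}\mathbb E[f^2]^{1/2}$ to $|\mathbb E[fg_a]|$. Since $v^{-3/2}=o(q)$, Lemmas 5 and 6 give (3). Finally, for $f\ne0$,

$$\mathbb E(f-g_a)^2\ge q-\frac{\mathbb E[fg_a]^2}{\mathbb E[f^2]},$$

which gives the error bound. □

### 5.4. Exhaustive Decoding

**Proof of Theorem 3.** (A) Here $\mu\to\infty$. Put $\delta=\mu^{-1/4}$, and for a set $M$ of nodes let $\sigma(M)=\sum_{S\in M}(y_S-1+p)$. The decoder outputs any $H$ satisfying:

1. $|H|=(1\pm\delta)m$.
2. All but at most $\delta m$ faces of $H$ lie in at least $(1-\delta)\mu$ hypercliques of $H$.
3. $\sigma(K(H))\ge-\delta m\mu$.

By the inequalities of Chebyshev and Markov, with high probability $G$ satisfies these conditions and $|K(G)|\le m\mu/\delta$. Fix a $G$ with this last property and with $|G|=(1\pm\delta)m$. By Hoeffding's inequality, except with probability $2\cdot4^m\exp(-2m\mu^{1/4})$, every $H'\subseteq G$ has $\sigma(K(H'))\le\delta m\mu$.

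Fix $\gamma>0$, and consider an $H$ satisfying conditions 1 and 2 with $j=|H\setminus G|\ge\gamma m$. The set $M=K(H)\setminus K(H\cap G)$ contains no hyperclique of $G$, and $|M|\ge(1-o(1))j\mu/(d+1)$. On the preceding event, condition 3 forces $\sigma(M)\ge-2\delta m\mu=-o(|M|)$.

The bits indexed by $M$ are independent Bernoulli($p$) variables. Chernoff's bound therefore gives this last inequality probability at most

$$e^{-(J-o(1))|M|}\le q^{(1+\epsilon-o(1))j}.$$

There are at most $4^m(e/(\gamma q))^j=q^{-(1+o(1))j}$ choices of $H$. Summing over $j$ shows that, with high probability, every admissible output has $|H\setminus G|<\gamma m$. Condition 1 then gives $|H\triangle G|\le2(\gamma+\delta)m$, and $\gamma$ was arbitrary.

(B) The relative entropy of Bernoulli($1-p$) with respect to Bernoulli($p$) is $J$. Comparing the law of $y$ given $G$ with pure noise bounds the mutual information:

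$$I(G;y)\le J\,\mathbb E|K(G)|\le(1-\epsilon)\,m\log(1/q).$$

Suppose that $\hat G$ achieves approximate recovery. After replacing it by $\emptyset$ whenever $|\hat G|>2m$, we have $\mathbb E|\hat G\triangle G|=o(m)$. By subadditivity and concavity, the entropy of $\hat G\triangle G$ is $o(m\log(1/q))$, and hence so is that of $G$ given $y$. But $G$ has entropy at least $m\log(1/q)$, which contradicts the displayed bound.

(C) Use maximum likelihood among hypergraphs in which each face lies in at least $\mu/2$ hypercliques. With high probability, $G$ belongs to this class. Two members differing in $j$ faces have codewords at distance at least $j\mu/(2d+2)$. By Chernoff's bound, the remaining error probability is at most

$$\sum_{j\ge1}v^{dj}\big(2\sqrt{p(1-p)}\big)^{j\mu/(2d+2)},$$

which is $o(1)$ for large $C$. □

## 6. Discussion

The constant $de$ is the growth rate of planted trees, and it appears on both sides of Theorem 2. Above the threshold, these trees carry enough signal to decode. Below it, Lemma 6 shows that more complicated families of nodes cannot make up the deficit. The transition is also visible within the class of polynomials: if $q\to0$ and $\lambda\ge(1+\epsilon)/(de)$, then (5) shows that $T_a$, of degree only $\lceil\sqrt{\log v}\rceil$, violates (3) by an unbounded factor.

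The decoder in Theorem 2(A) is not a Hopfield network. We do not know whether a Hopfield network on the same $n$ nodes can reach $\lambda=1/(de)$ with many updates. It would also be interesting to know whether minimum energy flow [4], trained on sparse hypergraphs, finds networks as good as those of Theorem 1. The sharp information-theoretic constant for exact recovery remains open.

## 7. Conclusions

Noisy hypercliques determine a random hypergraph down to density of order $(\log v/v)^{1/d}$. Almost linear-time decoding works down to the larger density $(de\chi^2v)^{-1/(2d)}$, below which low-degree polynomials fail. One Hopfield update reaches this second density up to logarithmic factors, at every noise level below $1/2$.
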